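\documentclass[12pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\DD}{\mathbb D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cY}{\mathcal Y}
\newcommand{\fm}{\mathfrak m}
\newcommand{\one}{\mathbf 1}
\newcommand{\ee}{\mathbf e}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\df}{def}
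\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}
\title{Time-Inconsistent Problems for Controlled Chains with Time Delay:
Existence of Exact Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper treats time-inconsistent control of continuous-time chains with
finitely or countably many states, whose rates and costs depend measurably on
the whole past. The action space is compact, the data are continuous in the
action, the rates are dominated and locally bounded, and there is no explosion.
The costs are bounded and Lipschitz in the initial time or, more generally,
are smooth functions of a conditional expectation ranging in a compact subset of
a Hilbert space. It is proved that an exact equilibrium in relaxed strategies
exists on every finite horizon. The minimizer of the Hamiltonian need not be
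unique or continuous, and the filtration is not enlarged. The result extends to
drift-controlled diffusions and to $N$-player games with additively separated
controls. The proof rests on a selection principle for backward equations, which
also gives strong solutions of systems of backward stochastic differential
equations with continuous generators of linear growth. In contrast, a six-state
mean-field game with a delayed cost is shown to have no equilibrium, although
each of its $N$-player versions has one.
\end{abstract}

\paragraph{Keywords} time-inconsistent, time delay, countable state space,
backward equation, mean-field.

\section{Introduction}

Controlled jump processes are basic models for queues, populations, epidemics and
insurance. In many applications the rates and costs depend on the past, through
a maturation period, the age of a machine or a record of claims. The preferences
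of the controller may also change with time. This happens under non-exponential
discounting and for costs of mean-variance type, and the problem is then
time-inconsistent. Following Strotz \cite{Str}, one regards the controller at
each time as a separate player, or self, and looks for a strategy that no self
can improve on a short interval. Such equilibria were developed in continuous
time in \cite{EL,Yong,BKM}.

Mei and Yin \cite{MY} studied finite-state Markov chains with time-inconsistent
and distribution-dependent costs. They assume a Lipschitz minimizer of the
Hamiltonian, solve the control problem for a given flow of distributions, and
find a mean-field equilibrium under a smallness condition. They close by asking
whether a countable state space and a time delay can be treated.

The general existence results that we know are of two kinds. The first uses a
contraction and needs a Lipschitz minimizer. It includes \cite{Yong,MY}, the
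non-Markovian theory of Hern\'andez and Possama\"i \cite{HP}, and the global
theorem of L\"u, Ma and Wang \cite{LMW} for controlled volatility. This
hypothesis typically fails when there are finitely many actions. The second kind
allows ties and relaxed controls, and uses compactness. It covers Markov chains
on discrete state spaces \cite{HZ,BHWZ} and non-degenerate Markov diffusions
\cite{WYZZ}, with mean-field versions in \cite{BW,BWYZ,WZ}. The compactness comes
from the countability of the states or from parabolic estimates.

With a delay, both sources of compactness are lost. The past jump times range
over a continuum, and approximate equilibria may oscillate in these variables.
Their limits can then involve random signals that are not part of the model. In
discrete-time games one either adds such signals \cite{HRR} or removes them by
Lyapunov's convexity theorem \cite{MP,HS}. That theorem applies to finitely many
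payoffs, whereas we have a continuum of selves.

In this paper we prove that an exact equilibrium in relaxed strategies exists on
the given filtration (Theorem \ref{main}). The dependence on the past is only
measurable and the horizon is any finite number. We assume a compact action
space, continuity in the action, dominated and locally bounded rates, and
non-explosion. The cost is a smooth function of a conditional expectation ranging
in a compact subset of a Hilbert space. This includes all bounded costs that are
Lipschitz in the initial time, and smooth distribution-dependent costs of the
form used in \cite{MY}, evaluated at the conditional law. Local optimality holds
at every time and almost every history; if the rates are unbounded, deviations
are stopped at localizing times. The theorem also covers diffusions whose drift
is controlled through the noise, with local optimality at almost every time, and
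it extends to $N$ players with additively separated controls (Theorem
\ref{Nplayer}). The mean-field step of \cite{MY} behaves differently. Once ties
are allowed, a delay can destroy the mean-field equilibrium (Theorem
\ref{counter}).

The main tool is a selection principle (Theorem \ref{select}), which produces
approximate solutions of a backward equation that converge strongly. It combines
the random subsequences of \cite{KS} and the abstract Mittag-Leffler argument
\cite[Ch.~II, \S3.5]{Bou} with a minimality argument in the spirit of minimal
upper semicontinuous maps \cite{DL}. As a by-product, every system of backward
stochastic differential equations with square-integrable data and a continuous
generator of linear growth has a strong solution (Corollary \ref{peano}). The
scalar case is due to Lepeltier and San Mart\'in \cite{LSM}. The results for
systems that we know require more, such as a Markov structure \cite{HLP} or
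conditions on the modulus of continuity \cite{Ham}, or they extend the
probability space \cite{BER,BR}.

The rest of the paper has four sections. Section \ref{sec:pre} sets up the
dynamics and collects linear estimates. Section \ref{sec:control} defines the
equilibrium and proves its existence. Section \ref{sec:game} deals with finitely
and infinitely many players. Section \ref{sec:end} contains some closing remarks.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

Fix $T>0$ and a filtered space $(\Omega,\cF_T,(\cF_t)_{0\le t\le T},\PP)$ that
satisfies the usual conditions and for which $L^2(\PP)$ is separable. Write
$\E_S=\E[\,\cdot\,|\cF_S]$, and let $\|\cdot\|$ be the $L^2(\PP)$ norm. For
stopping times $S\le S'$ and $I=(S,S']$, put $\|a\|_I^2=\E\int_I|a_t|^2dt$. For
processes, ``a.e.'' refers to $dt\otimes\PP$. We use the measurable projection
and selection theorems \cite[Ch.~III]{CV} freely, changing processes on null sets
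to make them predictable.

Let $W=(W^j)$ be a finite or countable family of square-integrable martingales
with
$$d\langle W^i,W^j\rangle_t=\one_{\{i=j\}}\chi^j_t\,dt,\qquad 0\le\chi^j\le1.$$
No representation property is assumed. Let $H$ be a separable Hilbert space. The
\emph{coefficient} of a square-integrable $H$-valued martingale $\fm$ is the
predictable $\ell^2(H)$-valued process $Z$ given by
$Z^j=d\langle\fm,W^j\rangle/dt$. By the Kunita--Watanabe decomposition,
\begin{equation}\label{bessel}
\E_S\int_S^{S'}|Z_t|^2dt\le\E_S|\fm_{S'}-\fm_S|^2 .
\end{equation}
For $z\in\ell^2(H)$ and $b\in\ell^2$ put $zb=\sum_jb^jz^j$, so that
$|zb|\le|z||b|$.

The action space $U$ is a compact metric space, and $\cP(U)$ is the compact space
of probability measures on $U$. Functions of $v\in U$ are extended to $\cP(U)$ by
integration. A \emph{strategy} is a predictable $\cP(U)$-valued process $\pi$.

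\subsection{Controlled Chain with Time Delay}

We describe the dynamics by a change of measure.

\medskip\noindent{\bf Assumption (A)}
\begin{itemize}
\item[(A1)] The map $(t,\omega,v)\mapsto b_t(v)\in\ell^2$ is predictable in
$(t,\omega)$ and continuous in $v$.
\item[(A2)] There are stopping times $0=T_0\le T_1\le\cdots\le T$, a.s.\ equal to
$T$ from some index on, and constants $L_n\ge1$ such that $|b_t(v)|\le L_n$ on
$(0,T_n]$.
\item[(A3)] For each strategy $\pi$ and stopping time $S$, the solution of
$$\rho^\pi_{S,t}=1+\int_S^t\rho^\pi_{S,r-}\,b_r(\pi_r)\cdot dW_r$$
is a nonnegative martingale on $[S,T]$.
\end{itemize}
Put $\E^\pi_S[\,\cdot\,]=\E_S[\rho^\pi_{S,T}\,\cdot\,]$ and
$d\PP^\pi=\rho^\pi_{0,T}\,d\PP$. We have
$\rho^\pi_{S,T}=\rho^\pi_{S,S'}\rho^\pi_{S',T}$ for $S\le S'$. Gronwall's
inequality gives
\begin{equation}\label{rho}
\E_S(\rho^\pi_{S,S'}-1)^2\le e^{L_n^2\delta}-1
\quad\text{if } S\le S'\le T_n \text{ and } S'-S\le\delta .
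\end{equation}
In particular, the martingale property in (A3) is automatic when $b$ is bounded.

\begin{example}[The chain]\label{chain}
Let $M$ be finite or countable. Under $\PP$, let $X$ be an adapted $M$-valued
process with finitely many jumps, and let the number $n^j$ of its jumps into $j$
have predictable intensity $\lambda_t(j)$. Suppose that $\sum_j\lambda_t(j)$ is
bounded on each $(0,T_n]$. The controlled rates $q^v_t(j)$ are predictable and
continuous in $v$, with $0\le q^v_t(j)\le\lambda_t(j)$. They may depend in any
way on the past of $X$ and on a random environment. Put
$$dW^j_t=\frac{dn^j_t-\lambda_t(j)dt}{\sqrt{\lambda_t(j)}},\qquad
b^j_t(v)=\frac{q^v_t(j)-\lambda_t(j)}{\sqrt{\lambda_t(j)}},$$
both being zero where $\lambda_t(j)=0$. Then (A1) and (A2) hold and
$\rho^\pi\ge0$. Condition (A3) is the non-explosion requirement. Under $\PP^\pi$
the chain has the rates $q_t^{\pi_t}(j)$; see \cite{Bre}.

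If $M$ is finite and the rates are bounded, take $\lambda_t(j)$ equal to a
constant for $j\ne X_{t-}$. Then all of (A) holds. It also holds for
birth--death rates bounded by $C(1+X_{t-})$. In that case use this bound for
$\lambda$ and let $T_n=\inf\{t:X_t\ge n\}\wedge T$. Under the density
$\rho^\pi_{S,T_n\vee S}$, the conditional mean of $1+X_{T_n\vee S}$ is at most
$e^{CT}(1+X_S)$. So the conditional probability of $\{T_n<T\}$ tends to zero,
which gives (A3).

For the chain, $\langle\fm,W^j\rangle$ is the compensator of
$\int\lambda(j)^{-1/2}\Delta\fm\,dn^j$. Hence, if $|\Delta\fm|\le C$,
\begin{equation}\label{jump}
Z_tb_t(v)=\sum_j\big(q^v_t(j)-\lambda_t(j)\big)\zeta^j_t
\quad\text{with } |\zeta^j_t|\le C .
\end{equation}
If $\Delta\fm$ agrees with a predictable process at the jumps into $j$, then
$\zeta^j$ can be taken to be that process.
\end{example}

\begin{example}[Diffusions]
Let $W$ be a Brownian motion, let $dX=\sigma_t\,dW$ under $\PP$, and let $b$ be
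bounded and satisfy (A1). Then (A) holds, and $X$ has drift $\sigma_tb_t(\pi_t)$
under $\PP^\pi$. The coefficient $\sigma$ may be degenerate and path-dependent.
The two examples can be combined to obtain switching diffusions.
\end{example}

\subsection{Linear Estimates}

Let $\DD$ be the set of nonnegative dyadic rationals. We use the stopping times
$$S_u=\min\{T_{n-1}+(u-n+1)T,\ T_n\},\qquad u\in\DD\cap[n-1,n].$$
Thus $S_n=T_n$, and $0\le S_{u'}-S_u\le T(u'-u)$ for $u<u'$. Write
$I_{u,u'}=(S_u,S_{u'}]$. For any $\delta>0$, a dyadic partition of $[u,u']$ cuts
this interval into finitely many \emph{cells} of length at most $\delta$.

Let $I=(S,S']$ and $\eta\in L^2(\cF_{S'};H)$. A \emph{drift} on $I$ is a
predictable $H$-valued process $a$ with $\|a\|_I<\infty$. Put
$$\fm_t=\E_t\Big[\eta+\int_Ia_rdr\Big],\qquad
Y_t=\fm_t-\int_S^ta_rdr\quad(S\le t\le S'),$$
and let $Z$ be the coefficient of $\fm$ on $I$. We say that $(Y,Z)$ is
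\emph{generated} by $(\eta,a)$. This operation is linear and commutes with
multiplication by $\one_A$ for $A\in\cF_S$. On a subinterval, $(Y,Z)$ is
generated by $a$ and the value of $Y$ at the right end.

\begin{lemma}\label{linear}
Let $(Y,Z)$ be generated by $(\eta,a)$ on $I=(S,S']$, and let $C_0=2+2\sqrt T$.
\begin{itemize}
\item[\rm(i)] If $S'-S\le\delta$, then
$\|Y_S\|+\|Y\|_I+\|Z\|_I\le C_0(\|\eta\|+\sqrt\delta\|a\|_I)$.
\item[\rm(ii)] If $I=I_{u,u'}$ and $|a|\le k+L(|Y|+|Z|)$ a.e.\ for a process $k$,
then $\|a\|_I\le C(\|\eta\|+\|k\|_I)$, where $C$ depends only on $L$, $T$ and
$u'-u$.
\item[\rm(iii)] If {\rm(A)} holds and $S'\le T_n$, then for each strategy $\pi$,
$$\E_S[\rho^\pi_{S,S'}\eta]
=Y_S+\E_S\int_I\rho^\pi_{S,r}\big(Z_rb_r(\pi_r)-a_r\big)dr .$$
\end{itemize}
\end{lemma}

\begin{proof}
(i) The variable $R=|\eta|+\int_I|a|dr$ satisfies
$\|R\|\le\|\eta\|+\sqrt\delta\|a\|_I$ and $|Y_t|\le\E_tR$. Apply Doob's
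inequality and \eqref{bessel}.

(ii) Use cells with $LC_0\sqrt\delta\le1/2$. On a cell $I'$ with terminal value
$\eta'$, part (i) gives $\|a\|_{I'}\le2\|k\|_{I'}+2LC_0\|\eta'\|$. Part (i) then
bounds $Y$ at the left end of $I'$. Iterate from right to left.

(iii) Both $\rho=\rho^\pi_{S,\cdot}$ and $\fm$ are square-integrable martingales
on $[S,S']$, and $d\langle\rho,\fm\rangle=\rho_-Zb(\pi)dt$. Substitute
$\eta=\fm_{S'}-\int_Ia\,dr$ and use $\fm_S=Y_S$.
\end{proof}

\section{Time-inconsistent Control Problem with Time Delay}\label{sec:control}

We first define the equilibrium and reduce it to a backward inclusion. We then
prove the selection principle and use it to solve the inclusion.

\subsection{Definition of Time-inconsistent Equilibrium}

All the quantities that matter to some self are collected in one vector of $H$.
Each self evaluates the conditional mean of that vector by its own function
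$\Phi_t$.

\medskip\noindent{\bf Assumption (B)} There is a compact convex set $K\subset H$
containing $0$ in which the $\cF_T$-measurable variable $\xi$ and the process
$c_t(v)$ take their values. The process $c$ is predictable and continuous in $v$.

\medskip
Put $K_T=(1+T)K$. The cost of the self at time $t$ is
\begin{equation}\label{cost}
J_t(\pi)=\Phi_t(Y^\pi_t),\qquad
Y^\pi_t=\E^\pi_t\Big[\xi+\int_t^Tc_s(\pi_s)ds\Big]\in K_T .
\end{equation}

\noindent{\bf Assumption (C)} The function $\Phi_t(\omega,y)$ is adapted, and
continuously differentiable in $y\in H$. Its gradient $\Gamma_t=D_y\Phi_t$,
restricted to $K_T$, is a bounded c\`adl\`ag process with values in $C(K_T;H)$.

\begin{example}[Non-exponential discounting]\label{discount}
Let $f_{\tau,s}(\omega,v)$ and $g_\tau(\omega)$ be bounded and uniformly
Lipschitz in $\tau\in[0,T]$. Let $f$ be predictable in $(s,\omega)$ and
continuous in $v$, and let $g$ be measurable. Take the Sobolev space
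$H=H^{3/4}(0,T)$, with $c_s(v)=f_{\cdot,s}(v)$, $\xi=g_\cdot$ and
$\Phi_t(y)=y(t)$. Bounded sets of Lipschitz functions are relatively compact in
$H$, and $H\subset C^{1/4}[0,T]$. Hence (B) and (C) hold, and
$$J_t(\pi)=\E^\pi_t\Big[\int_t^Tf_{t,s}(\pi_s)ds+g_t\Big].$$
This is the form of the cost in \cite{MY} for a given flow of distributions, now
with an arbitrary dependence on the past.
\end{example}

\begin{example}[Distribution-dependent costs]
In Example \ref{chain}, let $M=\{1,\dots,m\}$ and let the rates be bounded. Let
$\mu_s\in\R^m$ be the law of $X_s$ under $\E^\pi_t$. Consider
$$J_t(\pi)=\int_t^T\bar f_{t,s}(\mu_s)ds+\bar g_t(\mu_T)
+\E^\pi_t\int_t^T\Psi_s(\pi_s)ds .$$
This is the form of the distribution-dependent cost of \cite{MY}, restarted from
the observed history. Suppose that $\Psi$ is bounded, predictable and continuous
in $v$. Suppose also that $\bar f$ and $\bar g$ are bounded and measurable, with
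gradients in $\mu\in\R^m$ that are bounded and uniformly Lipschitz in $(t,\mu)$.
Let $\ee_j$ be the unit vectors and
$p_r(v)=\sum_jq^v_r(j)(\ee_j-\ee_{X_{r-}})$. Take
$H=L^2(0,T;\R^m)\times\R^m\times\R$, $\xi=0$ and
$$c_r(v)=\big(\one_{[r,T]}\,p_r(v),\ p_r(v),\ \Psi_r(v)\big).$$
The range of $c$ is relatively compact. The cost has the form \eqref{cost}, and
(C) holds, with
$$\Phi_t(y)=\int_t^T\bar f_{t,s}(\ee_{X_t}+y_1(s))ds
+\bar g_t(\ee_{X_t}+y_2)+y_3 .$$
\end{example}

\begin{definition}\label{equil}
Given $t<t+\e\le T$, an integer $n$ and strategies $\pi,\pi'$, let
$\pi'\oplus\pi$ equal $\pi'$ on $(t,t+\e]\cap(0,T_n]$ and $\pi$ elsewhere. The
largest gain from such a deviation is
$$G^{\e,n}_t(\pi)=\esssup_{\pi'}\big[J_t(\pi)-J_t(\pi'\oplus\pi)\big]\ge0 .$$
We call $\pi$ an \emph{equilibrium} if, for every $n$ and almost every $t$,
$\e^{-1}G^{\e,n}_t(\pi)\to0$ in probability as $\e\downarrow0$.
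\end{definition}

\begin{remark}
(1) If $b$ is bounded, take $T_n=T$ for $n\ge1$. The deviations are then the
usual ones on $(t,t+\e]$.

(2) The condition is imposed under $\PP$, which dominates every $\PP^{\pi'}$. It
therefore also applies to histories that are reached only after a deviation.

(3) A relaxed action averages the rates and the costs. It produces no signal that
later selves can observe.
\end{remark}

\subsection{The Hamilton--Jacobi Inclusion and Local Optimality}

Put $h_t(v,z)=c_t(v)+zb_t(v)$. Extend $\Gamma_t$ from $K_T$ to $H$ by composing
it with the nearest-point projection onto $K_T$. Let
$A_t(y,z)\subset\cP(U)$ be the set of minimizers of the Hamiltonian
$$\alpha\longmapsto\langle\Gamma_{t-}(y),h_t(\alpha,z)\rangle .$$
We call $(Y,Z,a)$ a \emph{backward triple} if, on every $(0,T_n]$, the process
$a$ is a drift and $(Y,Z)$ is generated by $(Y_{T_n},a)$.

\begin{proposition}\label{eval}
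Assume {\rm(A)} and {\rm(B)}, and let $\pi$ be a strategy.
\begin{itemize}
\item[\rm(i)] For $u<u'$ and bounded $\cF_{S_{u'}}$-measurable $\eta$, there is a
unique drift $a$ on $I_{u,u'}$ with $a=h(\pi,Z)$. For stopping times
$S\in[S_u,S_{u'}]$,
\begin{equation}\label{rep}
Y_S=\E^\pi_S\Big[\eta+\int_S^{S_{u'}}c_r(\pi_r)dr\Big].
\end{equation}
\item[\rm(ii)] There is a unique backward triple with $a=h(\pi,Z)$, $Y_T=\xi$ and
$Y_{T_n}\in K_T$ for all $n$. Its first component is a version of $Y^\pi$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) By Lemma \ref{linear}(i), the map $a\mapsto h(\pi,Z)$ is a contraction on
short cells. Solve from right to left. Formula \eqref{rep} follows from Lemma
\ref{linear}(iii) and (A3).

(ii) Apply (i) on $(0,T_n]$ with
$\eta=\E^\pi_{T_n}[\xi+\int_{T_n}^Tc_r(\pi_r)dr]$. By \eqref{rep}, the solution
equals $Y^\pi$ up to $T_n$. So these solutions are consistent in $n$. Conversely,
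for any triple as in the statement and $S\le T_m$, formula \eqref{rep} holds with
$u'=n$ and $\eta=Y_{T_n}$ for all $n\ge m$. Let $n\to\infty$ and use bounded
convergence.
\end{proof}

\begin{theorem}\label{verify}
Assume {\rm(A)}, {\rm(B)} and {\rm(C)}. Let $\pi$ be a strategy and let $(Y,Z)$
be as in Proposition \ref{eval}{\rm(ii)}. Then $\pi$ is an equilibrium if and
only if
\begin{equation}\label{ham}
\pi_t\in A_t(Y_{t-},Z_t)\quad\text{a.e.}
\end{equation}
For the chain of Example \ref{chain}, \eqref{ham} implies more. For every $n$ and
every $t<T$, the ratio $\e^{-1}G^{\e,n}_t(\pi)$ is bounded by random variables
that decrease to zero a.s.\ as $\e\downarrow0$.
\end{theorem}

\begin{proof}
Fix $n$; constants may depend on it. Put
$$d_r(v)=\one_{\{r\le T_n\}}\big[h_r(\pi_r,Z_r)-h_r(v,Z_r)\big],\qquad
w_r=\max_v|d_r(v)|,$$
$$\Lambda_r=\max_v\langle\Gamma_{r-}(Y_{r-}),d_r(v)\rangle .$$
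Then $w$ is square integrable and $0\le\Lambda\le Cw$. Condition \eqref{ham} says
that $\Lambda=0$ a.e.\ for every $n$.

Let $\Delta=Y^{\pi'\oplus\pi}_t-Y_t$. On $\{t\ge T_n\}$ we have $\Delta=0$. On
$\{t<T_n\}$ the two strategies agree after $(t+\e)\wedge T_n$. Hence Lemma
\ref{linear}(iii) gives
$$\Delta=-\E_t\int_t^{t+\e}\rho_r\,d_r(\pi'_r)dr,\qquad
\rho_r=\rho^{\pi'}_{t\wedge T_n,\,r\wedge T_n}.$$
By \eqref{rho}, $\E_t\rho_r^2\le C$ and $\E_t(\rho_r-1)^2\le C\e$. In particular
$|\Delta|\le r_\e:=C(\e\,\E_t\int_0^Tw^2dr)^{1/2}$. Define
$$\gamma_\e=\sup\big\{|\Gamma_t(y)-\Gamma_{r-}(Y_{r-})|:\
y\in K_T,\ |y-Y_t|\le r_\e,\ t<r\le t+\e\big\}.$$
These variables are bounded and do not depend on $\pi'$. They decrease to zero
a.s., by (C) and the right-continuity of $Y$.

We have $J_t(\pi)-J_t(\pi'\oplus\pi)=-\langle\bar\Gamma,\Delta\rangle$, where
$\bar\Gamma=\int_0^1\Gamma_t(Y_t+x\Delta)dx$ is $\cF_t$-measurable. Moreover
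$$|\rho_r\bar\Gamma-\Gamma_{r-}(Y_{r-})|\le\rho_r\gamma_\e+C|\rho_r-1|.$$
Replace $\rho_r\bar\Gamma$ by $\Gamma_{r-}(Y_{r-})$ and bound the error by the
Cauchy--Schwarz inequality. Then take the supremum over $\pi'$, using a
measurable maximizer in the definition of $\Lambda$. This gives
\begin{equation}\label{gain}
\Big|\frac{G^{\e,n}_t(\pi)}\e-\frac1\e\E_t\int_t^{t+\e}\Lambda_rdr\Big|
\le C\Big(\frac1\e\E_t\int_t^{t+\e}(\gamma_\e^2+\e)w_r^2\,dr\Big)^{1/2}.
\end{equation}
By Lebesgue's theorem for $L^2(\PP)$-valued functions, almost every $t$ satisfies
$$\frac1\e\int_t^{t+\e}
\big(\|w_r-w_t\|^2+\|\Lambda_r-\Lambda_t\|^2\big)dr\to0 .$$
For such $t$, the right side of \eqref{gain} tends to zero in $L^2$, and
$\e^{-1}G^{\e,n}_t(\pi)\to\Lambda_t$ in $L^2$. This proves the equivalence.

For the chain, $w$ is bounded by \eqref{jump}, because $Y$ is bounded. If
$\Lambda=0$ a.e., then \eqref{gain} gives
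$\e^{-1}G^{\e,n}_t(\pi)\le C(\E_t\gamma_\e^2+\e)^{1/2}$ for every $t$.
\end{proof}

We must therefore find a backward triple, with the boundary conditions of
Proposition \ref{eval}(ii), such that
\begin{equation}\label{incl}
a_t\in F_t(Y_{t-},Z_t)\ \text{ a.e.},\qquad
F_t(y,z)=\{h_t(\alpha,z):\alpha\in A_t(y,z)\}.
\end{equation}
This inclusion replaces the time-inconsistent Hamilton--Jacobi equation of
\cite{Yong,MY}.

\subsection{A Backward Selection Principle}

Let $\cG$ be a sub-$\sigma$-field. A set of random vectors is
\emph{$\cG$-stable} if it contains $\one_Ay+\one_{A^c}y'$ whenever it contains
$y$ and $y'$, and $A\in\cG$. A set $\cY\subset L^2(\cG;H)$ is
\emph{$\cG$-compact} if it is nonempty, closed and $\cG$-stable, and there are
$B\in L^2(\PP)$ and a compact $K'\subset H$ such that each $y\in\cY$ lies in
$BK'$ a.s. Such a set need not be compact in $L^2$. It does have the following
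property, which is a form of the random subsequence lemma of \cite{KS}.

\begin{lemma}\label{subseq}
Let $(y^k)$ be a sequence in a $\cG$-compact set $\cY$. There are
$\cG$-measurable integers $k_i\ge i$, each taking finitely many values, such that
$y^{k_i}$ converges in $L^2$ to an element of $\cY$.
\end{lemma}

\begin{proof}
The set of cluster points of $(y^k(\omega))$ is a.s.\ nonempty and compact. Its
distance from $x\in H$ is $\liminf_k|y^k-x|$, which is $\cG$-measurable. So this
set has a $\cG$-measurable selection $y$. Let $k_i'$ be the first $k\ge i$ with
$|y^k-y|\le1/i$. Choose a constant $m_i\ge i$ with $\PP(k_i'>m_i)\le1/i$, and put
$k_i=k_i'\wedge m_i$. Then $y^{k_i}\in\cY$ by stability, and $y^{k_i}\to y$ in
$L^2$ by dominated convergence.
\end{proof}

A diagonal argument cannot extend this lemma to many times at once. A random
index chosen at a late time is not measurable at earlier times, so it destroys
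the relations that hold there. The next theorem overcomes this difficulty.

\begin{theorem}\label{select}
Let $(\cG_u)_{u\in\DD}$ be increasing $\sigma$-fields, and let $\cY_u$ be
$\cG_u$-compact. For $u<u'$, let $R_{u,u'}\subset\cY_u\times\cY_{u'}$ satisfy the
following conditions.
\begin{itemize}
\item[\rm(R1)] $R_{u,u'}$ is closed and $\cG_u$-stable.
\item[\rm(R2)] For each $y'\in\cY_{u'}$ there is $y$ with $(y,y')\in R_{u,u'}$.
\item[\rm(R3)] If $(y,y')\in R_{u,u'}$ and $(y',y'')\in R_{u',u''}$, then
$(y,y'')\in R_{u,u''}$.
\end{itemize}
Then there is a family $(y_u)_{u\in\DD}$ with $(y_u,y_{u'})\in R_{u,u'}$ for all
$u<u'$.
\end{theorem}

\begin{proof}
A \emph{scheme} $\cT$ assigns to each finite $\Pi\subset\DD$ a set
$\cT_\Pi\subset\prod_{u\in\Pi}\cY_u$. We require that $\cT_\emptyset$ consists of
the empty tuple and that, with $\min\emptyset=\infty$, the following hold.
\begin{itemize}
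\item[(S1)] For $\Pi\ne\emptyset$, the set $\cT_\Pi$ is closed and
$\cG_{\min\Pi}$-stable.
\item[(S2)] If $\Pi\subset\Pi'$, restriction maps $\cT_{\Pi'}$ into $\cT_\Pi$.
\item[(S3)] If $u<\min\Pi$, each element of $\cT_\Pi$ extends to an element of
$\cT_{\Pi\cup\{u\}}$.
\end{itemize}
By (R1)--(R3), the tuples all of whose pairs lie in the relations $R$ form a
scheme $\cT^0$. Property (S3) lets us add a time on the left. We show that in a
minimal scheme a time can be inserted anywhere, after an arbitrarily small change
of the tuple.

\emph{Step 1. There is a minimal scheme contained in $\cT^0$.}
Let $(\cT^\iota)$ be a family of schemes that is totally ordered by inclusion.
Its intersection satisfies (S1) and (S2). To check (S3), fix
$y\in\bigcap_\iota\cT^\iota_\Pi$ and $u<\min\Pi$. The sets
$$E^\iota=\{x\in\cY_u:(x,y)\in\cT^\iota_{\Pi\cup\{u\}}\}$$
are nonempty, closed, $\cG_u$-stable and totally ordered. Since $L^2$ is
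separable, their intersection equals that of a decreasing sequence
$E_1\supset E_2\supset\cdots$ taken from among them. Pick $x^k\in E_k$ and apply
Lemma \ref{subseq}. By stability $x^{k_i}\in E_i$, so the limit belongs to every
$E_i$. Thus the intersection is a scheme. Zorn's lemma gives a minimal scheme
$\cT\subset\cT^0$.

\emph{Step 2. For all $\Pi$ and $u^*\in\DD$, the restriction map
$\cT_{\Pi\cup\{u^*\}}\to\cT_\Pi$ has dense range.}
Fix $u^*$, and let $\cT'_\Pi\subset\cT_\Pi$ be the closure of this range. By
minimality, it suffices to prove that $\cT'$ is a scheme. By (S3) for $\cT$,
\begin{equation}\label{same}
\cT'_\Pi=\cT_\Pi\quad\text{if } u^*\le\min\Pi .
\end{equation}
This gives (S1) when $u^*\le\min\Pi$. When $u^*>\min\Pi$, the set
$\cT_{\Pi\cup\{u^*\}}$ is $\cG_{\min\Pi}$-stable, and so is the closure of its
image. Property (S2) for $\cT'$ follows from (S2) for $\cT$, applied to
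$\Pi\cup\{u^*\}\subset\Pi'\cup\{u^*\}$, and from the continuity of restriction.

For (S3), let $y\in\cT'_\Pi$ and $u<\min\Pi$. If $u^*\le u$, extend $y$ in $\cT$
and use \eqref{same} for $\Pi\cup\{u\}$. Suppose that $u^*>u$. Choose
$y^k\in\cT_{\Pi\cup\{u^*\}}$ with $\|y^k|_\Pi-y\|\le2^{-k}$. Since $u$ lies to
the left of $\Pi\cup\{u^*\}$, each $y^k$ extends to some
$$(x^k,y^k)\in\cT_{\Pi\cup\{u,u^*\}} .$$
Lemma \ref{subseq} gives $\cG_u$-measurable indices $k_i\ge i$ with
$x^{k_i}\to x$. The last set is $\cG_u$-stable, so it contains
$(x^{k_i},y^{k_i})$. Moreover
$$\|y^{k_i}|_\Pi-y\|^2\le\sum_{k\ge i}4^{-k}\to0 .$$
Hence $(x,y)\in\cT'_{\Pi\cup\{u\}}$, as required. No convergence of the
coordinate at $u^*$ was needed.

\emph{Step 3. Passage to all times.}
Enumerate $\DD$, and let $\Pi_m$ consist of the first $m$ elements. By (S3) and
Step 2, we can choose successively $y^m\in\cT_{\Pi_m}$ with
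$\|y^{m+1}|_{\Pi_m}-y^m\|\le2^{-m}$. Each coordinate $y^m_u$ converges to some
$y_u$. By (S1) and (S2), the restriction of $(y_u)$ to $\Pi_m$ belongs to
$\cT_{\Pi_m}\subset\cT^0_{\Pi_m}$ for every $m$.
\end{proof}

\subsection{From Approximate to Exact Solutions}

In this subsection $F_t(\omega,y,z)\subset H$ is any set-valued map with the
following properties.

\medskip\noindent{\bf Assumption (F)}
\begin{itemize}
\item[(F1)] The values of $F$ are nonempty, closed and convex. Its graph is
measurable for the product of the predictable and Borel $\sigma$-fields.
\item[(F2)] For fixed $(t,\omega)$, if $(y^k,z^k)\to(y,z)$ and
$a^k\in F_t(y^k,z^k)$, then $\dist(a^k,F_t(y,z))\to0$.
\item[(F3)] On $(0,T_n]$, each $a\in F_t(y,z)$ satisfies
$|a|\le\kappa_t+L_n(|y|+|z|)$, where $\|\kappa\|_{(0,T]}<\infty$.
\end{itemize}
If $(Y,Z)$ is generated by $(\eta,a)$ on $I$, define the \emph{defect}
$$\df_I(\eta,a)
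=\big\|\dist\big((Y_{t-},Z_t,a_t),\ \mathrm{graph}\,F_t\big)\big\|_I ,$$
where the distance is taken in the norm $|y|+|z|+|a|$. If $\eta$ is replaced by
$\tilde\eta$ and $a$ is kept fixed, Lemma \ref{linear}(i) gives
\begin{equation}\label{lip}
\|Y_S-\tilde Y_S\|+|\df_I(\eta,a)-\df_I(\tilde\eta,a)|
\le C_0\|\eta-\tilde\eta\| .
\end{equation}
This estimate uses no regularity of $F$. For $I=I_{u,u'}$, (F3) and Lemma
\ref{linear}(ii) give
\begin{equation}\label{apriori}
\|a\|_I\le C_{u'}\big(\|\eta\|+\|\kappa\|_I+\df_I(\eta,a)\big).
\end{equation}

\begin{theorem}\label{exact}
Assume {\rm(F)}, and let $\cY_u$ be $\cF_{S_u}$-compact for each $u\in\DD$.
Suppose that for all $u<u'$ and $\eta\in\cY_{u'}$ there are drifts on $I_{u,u'}$
with arbitrarily small defect and with $Y_{S_u}\in\cY_u$. Then there is a
backward triple such that $Y_{T_n}\in\cY_n$ for all $n$ and
$a_t\in F_t(Y_{t-},Z_t)$ a.e.
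\end{theorem}

\begin{proof}
Let $R_{u,u'}$ be the set of $(y,\eta)\in\cY_u\times\cY_{u'}$ such that
\begin{equation}\label{R}
\inf_a\big\{\df_{I_{u,u'}}(\eta,a)+\|Y_{S_u}-y\|\big\}=0,
\end{equation}
where $(Y,Z)$ is generated by $(\eta,a)$.

\emph{Step 1. Conditions {\rm(R1)--(R3)} hold.}
By \eqref{lip}, the infimum in \eqref{R} is Lipschitz in $(y,\eta)$, so
$R_{u,u'}$ is closed. If two pairs $(\eta,a)$ are pasted along a set in
$\cF_{S_u}$, then $(Y,Z)$ is pasted in the same way. The new squared defect is at
most the sum of the two old ones. This proves (R1).

Given $\eta$, take drifts $a^k$ with defect at most $2^{-k}$ and
$Y^k_{S_u}\in\cY_u$. Apply Lemma \ref{subseq} to $(Y^k_{S_u})$. The drifts
$a^{k_i}$ have squared defect at most $\sum_{k\ge i}4^{-k}$, and the
corresponding initial values converge in $\cY_u$. This proves (R2).

Now let $u_0<\cdots<u_m$ and $(y_{i-1},y_i)\in R_{u_{i-1},u_i}$ for
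$1\le i\le m$. Take a minimizing sequence in \eqref{R} on each of the $m$
intervals, and concatenate these drifts to obtain drifts $a^k$ on $I_{u_0,u_m}$.
Let $(Y^k,Z^k)$ be generated by $(y_m,a^k)$. Applying \eqref{lip} on each
interval, from right to left, we get
\begin{equation}\label{concat}
\df_{I_{u_0,u_m}}(y_m,a^k)\to0,\qquad
\|Y^k_{S_{u_i}}-y_i\|\to0\quad(0\le i\le m).
\end{equation}
The case $m=2$ gives (R3).

\emph{Step 2. Strong convergence.}
Let $(y_u)$ be given by Theorem \ref{select}. Fix $n$ and put $I=I_{n-1,n}$. By
\eqref{concat}, there are drifts $a^k$ on $I$ such that
$$\df_I(y_n,a^k)\le\frac1k,\qquad
\|Y^k_{S_u}-y_u\|\le\frac1k\quad\text{for }u\in2^{-k}\mathbb Z\cap[n-1,n].$$
By \eqref{apriori}, $\|a^k\|_I$ is bounded. Along a subsequence, $a^k$ converges
weakly to a drift $a$. Let $(Y,Z)$ be generated by $(y_n,a)$. Then
$Y^k_{S_u}\to Y_{S_u}$ weakly. Hence $Y_{S_u}=y_u$ for all
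$u\in\DD\cap[n-1,n]$, and this convergence is strong.

Cut $I$ into a fixed finite number of cells of length at most $\delta$. Apply
Lemma \ref{linear}(i) to $(Y^k-Y,Z^k-Z)$ on each cell, square and sum. The
terminal values on the cells tend to zero in $L^2$, so
$$\limsup_k\big(\|Y^k-Y\|_I^2+\|Z^k-Z\|_I^2\big)
\le2C_0^2\,\delta\,\sup_k\|a^k-a\|_I^2 .$$
Since $\delta$ is arbitrary, $(Y^k,Z^k)\to(Y,Z)$ strongly.

\emph{Step 3. The inclusion.}
Along a further subsequence, $(Y^k_{t-},Z^k_t)\to(Y_{t-},Z_t)$ a.e., and the
distance from $(Y^k_{t-},Z^k_t,a^k_t)$ to the graph of $F_t$ tends to zero a.e.
By (F2), $\dist(a^k_t,F_t(Y_{t-},Z_t))\to0$ a.e. By Mazur's lemma, suitable
convex combinations of the tails of $(a^k)$ converge to $a$ a.e. The values of
$F$ are closed and convex, so $a_t\in F_t(Y_{t-},Z_t)$ a.e.\ on $I$.

The solutions on $I_{n-1,n}$ and $I_{n,n+1}$ both take the value $y_n$ at $T_n$.
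They therefore join into a backward triple.
\end{proof}

Before returning to the control problem, we record a version of Peano's theorem
for backward equations.

\begin{corollary}\label{peano}
Let the filtration be the augmented filtration of a finite-dimensional Brownian
motion $W$, and let $\xi\in L^2(\cF_T;\R^d)$. Let $\varphi_t(\omega,y,z)\in\R^d$
be predictable and continuous in $(y,z)$. Suppose that
$|\varphi_t(y,z)|\le\kappa_t+L(|y|+|z|)$, with $L\ge1$ and
$\E\int_0^T\kappa^2dt<\infty$. Then
$$Y_t=\xi+\int_t^T\varphi_s(Y_s,Z_s)ds-\int_t^TZ_s\,dW_s$$
has an adapted solution with $\E[\sup_t|Y_t|^2+\int_0^T|Z|^2dt]<\infty$.
\end{corollary}

\begin{proof}
Take $H=\R^d$, $F=\{\varphi\}$ and $T_n=T$ for $n\ge1$. Put $\beta=(L+1)^2$ and
$$B_t^2=e^{\beta(T-t)}\,\E_t\Big[|\xi|^2+\int_t^T\kappa_s^2ds\Big].$$
Let $\cY_u=\{y\in L^2(\cF_{uT};\R^d):|y|\le B_{uT}\}$ for $u<1$, and
$\cY_u=\{\xi\}$ for $u\ge1$.

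Given $\eta\in\cY_{u'}$, cut $I=I_{u,u'}$ into cells of length at most $\delta$
and work from right to left. On a cell $(r,r+l]$ with terminal value $\eta'$, let
$(Y^0,Z^0)$ be generated by $(\eta',0)$, and put $a=\varphi(Y^0,Z^0)$. Write
$m=\E_r\eta'$, $x^2=\E_r|\eta'|^2$ and $k^2=\E_r\int_r^{r+l}\kappa^2ds$. By
\eqref{bessel} and the Cauchy--Schwarz inequality,
\begin{align*}
|Y_r|&\le|m|+L\sqrt l\,\sqrt{x^2-|m|^2}+\sqrt l\,k+Llx\\
&\le\Big(\sqrt{1+(L^2+1)l}+Ll\Big)\sqrt{x^2+k^2}
\le e^{\beta l/2}\sqrt{x^2+k^2}.
\end{align*}
Thus $|\eta'|\le B_{r+l}$ implies $|Y_r|\le B_r$, and so $Y_{S_u}\in\cY_u$. On
each cell, $(Y-Y^0,Z-Z^0)$ is generated by $(0,a)$. Lemma \ref{linear}(i) gives
$\df_I(\eta,a)\le C_0\sqrt\delta\|a\|_I$. Together with \eqref{apriori}, this
shows that the defect tends to zero with $\delta$. Theorem \ref{exact}, the
martingale representation theorem and Doob's inequality finish the proof.
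\end{proof}

\subsection{Existence of Time-inconsistent Equilibrium}

We can now prove the main theorem.

\begin{theorem}\label{main}
Under Assumptions {\rm(A)}, {\rm(B)} and {\rm(C)}, there exists an equilibrium
$\pi$. It is a $\cP(U)$-valued process, predictable for the given filtration. For
the chain of Example \ref{chain}, it is locally optimal at every $t<T$, almost
surely and uniformly over deviations, in the sense of Theorem \ref{verify}.
\end{theorem}

\begin{proof}
Let $F$ be as in \eqref{incl}. The Hamiltonian is affine in $\alpha$ and jointly
continuous in $(\alpha,y,z)$, and $\cP(U)$ is compact. So $A_t$ has a closed
graph and nonempty compact convex values. Consequently $F$ has nonempty compact
convex values and satisfies (F2). Its graph is the zero set of
$$\min_\alpha\Big\{|a-h_t(\alpha,z)|
+\max_v\langle\Gamma_{t-}(y),h_t(\alpha,z)-h_t(v,z)\rangle\Big\},$$
which is predictable in $(t,\omega)$ and continuous in $(y,z,a)$. Thus (F1)
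holds. Condition (F3) holds with $\kappa=\max_{x\in K}|x|$.

Define
$$\cY_u=\big\{y\in L^2(\cF_{S_u};H):\ y\in(1+T-S_u)K\text{ a.s., and }
y=\xi\text{ on }\{S_u=T\}\big\}.$$
This set contains $\xi\one_{\{S_u=T\}}$ and is $\cF_{S_u}$-compact.

Let $u<u'\le n$ and $\eta\in\cY_{u'}$. Cut $I=I_{u,u'}$ into cells of length at
most $\delta$, and construct a strategy from right to left. On a cell with
terminal value $\eta'$, let $(Y^0,Z^0)$ be generated by $(\eta',0)$. Select a
predictable $\pi_t\in A_t(Y^0_{t-},Z^0_t)$ on the cell, and let $a=h(\pi,Z)$ be
the drift of Proposition \ref{eval}(i). Since $K$ is convex,
$$\eta+\int_Ic_r(\pi_r)dr\in(1+T-S_u)K .$$
By \eqref{rep}, it follows that $Y_{S_u}\in\cY_u$.

The point $(Y^0_{t-},Z^0_t,h_t(\pi_t,Z^0_t))$ lies on the graph of $F_t$. Its
distance from $(Y_{t-},Z_t,a_t)$ is at most
$|Y_{t-}-Y^0_{t-}|+(1+L_n)|Z_t-Z^0_t|$. On each cell, $(Y-Y^0,Z-Z^0)$ is
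generated by $(0,a)$. Apply Lemma \ref{linear}(i), square and sum over the cells
to get
$$\df_I(\eta,a)\le(1+L_n)C_0\sqrt\delta\,\|a\|_I .$$
Since $|a|\le\kappa+L_n|Z|$, Lemma \ref{linear}(ii) bounds $\|a\|_I$
independently of $\delta$. So the defect can be made arbitrarily small.

Theorem \ref{exact} now gives a backward triple that solves \eqref{incl}, with
$Y_{T_n}\in\cY_n$. In particular $Y_{T_n}\in K_T$. Also $Y_T=\xi$, because
$T_n=T$ eventually. By measurable selection, there is a strategy with
$\pi_t\in A_t(Y_{t-},Z_t)$ and $a_t=h_t(\pi_t,Z_t)$ a.e. Proposition
\ref{eval}(ii) shows that $Y=Y^\pi$, and Theorem \ref{verify} applies.
\end{proof}

\begin{remark}
The measure $\pi_t$ is carried by the minimizers of the Hamiltonian in $U$. If
the minimizer is always unique, the equilibrium is an ordinary $U$-valued
strategy. No Lipschitz property of the minimizer is needed for this.
\end{remark}

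\section{Time-inconsistent $N$-player and Mean-field Games}\label{sec:game}

\subsection{The $N$-player Game}

Let $U=U^1\times\cdots\times U^N$ be a product of compact metric spaces. Suppose
that the controls are additively separated, that is,
\begin{equation}\label{sep}
b_t(v)=\sum_{k=1}^Nb^{(k)}_t(v^k),\qquad c_t(v)=\sum_{k=1}^Nc^{(k)}_t(v^k),
\end{equation}
where each term is predictable and continuous in $v^k$. Player $k$ chooses a
predictable $\cP(U^k)$-valued process $\pi^k$ and has the cost
$\Phi^k_t(Y^\pi_t)$, where $\pi=\pi^1\otimes\cdots\otimes\pi^N$. The profile is
an \emph{equilibrium} if each $\pi^k$ satisfies Definition \ref{equil} when the
other strategies are held fixed.

This includes the fully observed version of the game in \cite[Section 4]{MY},
with delay. There each player controls the rates of a separate chain, and pays a
cost that depends on that player's own action and on the empirical distribution
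of the others. For costs as in Example \ref{discount}, let the chains be
independent under $\PP$ and take one copy of the Hilbert space for each player.

\begin{theorem}\label{Nplayer}
Assume {\rm(A)}, {\rm(B)} and \eqref{sep}, and let each $\Phi^k$ satisfy
{\rm(C)}. Then the $N$-player game has an equilibrium.
\end{theorem}

\begin{proof}
Let $h^k_t(v^k,z)=c^{(k)}_t(v^k)+zb^{(k)}_t(v^k)$. Let $A^k_t(y,z)$ be the set of
minimizers of $\langle\Gamma^k_{t-}(y),h^k_t(\cdot,z)\rangle$ over $\cP(U^k)$.
Put
$$F_t(y,z)=\Big\{\sum_kh^k_t(\alpha^k,z):\
\alpha^k\in A^k_t(y,z)\text{ for all }k\Big\}.$$
This is a sum of compact convex sets, and (F) holds for the same reasons as
before. Repeat the proof of Theorem \ref{main} with $\prod_kA^k_t$ in place of
$A_t$. It gives a profile with $Y=Y^\pi$ and $\pi^k_t\in A^k_t(Y_{t-},Z_t)$ a.e.
When the other strategies are fixed, the problem of player $k$ satisfies
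(A)--(C) and has the same pair $(Y,Z)$. Its Hamiltonian differs from
$\langle\Gamma^k_{t-}(y),h^k_t(v^k,z)\rangle$ by a term that does not depend on
$v^k$. So Theorem \ref{verify} applies to each player.
\end{proof}

\subsection{The Infinite-player Game}

Consider a finite-state chain with costs as in Example \ref{discount} that also
depend on a flow $\nu=(\nu_t)$ of distributions on $M$. Following \cite{MY}, we
call $(\nu,\pi)$ a \emph{mean-field equilibrium} if $\pi$ is an equilibrium for
the costs given by $\nu$, and $\nu_t$ is the law of $X_t$ under $\PP^\pi$ for all
$t$. The filtration is generated by $X$ and a real random label, which is known
at time $0$ and is independent of $X$ under $\PP$. The label lets different
players use different strategies.

Theorem \ref{main} gives an equilibrium for each fixed $\nu$. The consistency
condition, however, may be impossible to meet. The example below uses the failure
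of Lyapunov's theorem in infinite dimensions, as Khan, Rath and Sun \cite{KRS}
did for pure equilibria of static games.

\begin{example}\label{six}
Let $T=5$, $M=\{0,\dots,5\}$, $U=[-1,1]$ and $X_0=0$. The only nonzero rates are
the following.
$$\begin{array}{c|c|c}
\text{time}&\text{jump}&\text{rate}\\ \hline
(0,1]&0\to4&1+v\\
(0,1]&0\to5&v^2\\
(1,2]&0\to1&1\\
(2,3]&1\to2&\frac12(1+v)\log2\\
(4,5]&1\to3&\frac12(1+v)\log2
\end{array}$$
The reference measure uses $v=1$. The running cost is $v^2$ while $t\le1$ and the
chain is in state $0$, and it is zero otherwise. Put
$$\theta=\int_0^T\one_{\{X_s=0\}}ds,\qquad D=\nu_T(5),\qquad
x_i=\one_{\{X_T=i\}} .$$
The terminal cost of the self at time $\tau$ is
$$g_\tau=\begin{cases}
\frac1{100}(x_1+x_2+x_3)
\big[e^{\tau\theta}(x_2-\frac14)+e^{-\tau\theta}(x_3-\frac18)\big],
&0\le\tau\le1,\\[1mm]
\frac14x_2+x_3,&2\le\tau\le3,\\[1mm]
D^2\sin(\theta/D)\,x_3,&4\le\tau\le5.
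\end{cases}$$
The last expression is zero when $D=0$, and $g_\tau$ is interpolated linearly on
$[1,2]$ and $[3,4]$. The costs are bounded and Lipschitz in $\tau$ and $\nu_T$.
The past enters only through $\theta$.
\end{example}

\begin{theorem}\label{counter}
Example \ref{six} has no mean-field equilibrium, whatever the law of the label.
For every $N\ge2$, the $N$-player game in which $\nu_T$ is replaced by the
empirical distribution of the other players has an equilibrium.
\end{theorem}

\begin{proof}
The second statement follows from Theorem \ref{Nplayer}. For the first, suppose
that $(\nu,\pi)$ is a mean-field equilibrium. We condition on the label; the
statements below hold for almost every value of it. In state $0$ the strategy is
then a function of $t$. In state $1$ it is a function of $t$ and of the entrance
time $\theta\in(1,2)$. For $t>2$, the law of $\theta$ on $\{X_t=1\}$ under $\PP$
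is equivalent to Lebesgue measure on $(1,2)$. By Theorem \ref{verify} and
\eqref{jump}, the self at time $t$ minimizes, a.e., the running cost plus the sum
of the jump rates multiplied by the resulting changes in its own cost.

\emph{Step 1. The selves in state $1$.}
Given $\theta$, let $s(\theta)\in[\frac12,1]$ be the probability of staying in
state $1$ throughout $(2,3]$. Let $p(\theta)\in[0,\frac12]$ be the probability of
then jumping to state $3$. The chain ends in the states $2$ and $3$ with
probabilities $m_2=1-s$ and $m_3=sp$.

For $t\in(2,3]$, a jump changes the cost of the current self by a positive
multiple of $\frac14-p$. So, for almost every $\theta$, we have $s=1$ if
$p<\frac14$, and $s=\frac12$ if $p>\frac14$. Thus $m_2=\frac14$ forces
$p=\frac14$ and $m_3=\frac3{16}$. Consequently
\begin{equation}\label{notmid}
(m_2,m_3)\ne(\tfrac14,\tfrac18)\quad\text{for almost every }\theta .
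\end{equation}
If $D>0$, a jump at $t\in(4,5]$ changes the cost by a positive multiple of
$\sin(\theta/D)$. Then $p=0$ where the sine is positive, and $p=\frac12$ where it
is negative. Hence, for almost every $\theta$,
\begin{equation}\label{osc}
(m_2-\tfrac14,\ m_3-\tfrac18)=-\sgn\big(\sin(\theta/D)\big)\,(\tfrac14,\tfrac18)
\quad\text{if }D>0 .
\end{equation}

\emph{Step 2. The selves in state $0$.}
For $t\le r\le1$, let $\Sigma(t,r)\in(0,1]$ be the probability of staying in
state $0$ during $(t,r]$. Put $\phi(t)=\int v^2\,\pi_t(dv)$ in state $0$. The
cost of the self at time $t\le1$ in state $0$ is
$$w(t)=\Sigma(t,1)k(t)+\int_t^1\Sigma(t,r)\phi(r)dr,$$
where
$$k(t)=\frac1{100}\int_1^2e^{1-\theta}
\big[e^{t\theta}(m_2-\tfrac14)+e^{-t\theta}(m_3-\tfrac18)\big]d\theta .$$
A jump to state $4$ or $5$ replaces this cost by zero. So, for almost every $t$,
the measure $\pi_t$ is carried by the minimizers of $(1-w)v^2-wv$ on $[-1,1]$.
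If $|w|\le\frac12$, the minimizer is $w/(2-2w)$. Hence every minimizer satisfies
$|v|\le2|w|$, and $\phi\le2|w|$ a.e. Also, $v=0$ is a minimizer only if $w=0$.
The consistency condition gives
\begin{equation}\label{cons}
D=\E\int_0^1\Sigma(0,r)\phi(r)dr,
\end{equation}
where the expectation is over the label.

\emph{Step 3. The case $D>0$.}
The integral of $\sgn(\sin(\theta/D))$ over any interval is at most $4D$ in
absolute value. The weights $e^{1-\theta+t\theta}$ and $e^{1-\theta-t\theta}$ are
nonincreasing in $\theta\in[1,2]$, and are bounded by $e$ and $1$ respectively.
By \eqref{osc} and the second mean value theorem,
$$|k(t)|\le\frac{4D}{100}\Big(\frac e4+\frac18\Big)\le\frac D{25}.$$
Thus $|w(t)|\le D/25+2\int_t^1|w|dr$, and Gronwall's inequality gives
$|w|\le e^2D/25$. By \eqref{cons}, $D\le2e^2D/25<D$, a contradiction.

\emph{Step 4. The case $D=0$.}
By \eqref{cons}, $\phi=0$ a.e. So $v=0$ is a minimizer, which gives $w=0$ a.e.
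Hence $k=0$ on $[0,1]$. But $k$ is the Laplace transform of a signed measure on
$[-2,-1]\cup[1,2]$, and this measure must vanish. Therefore
$(m_2,m_3)=(\frac14,\frac18)$ for almost every $\theta$, which contradicts
\eqref{notmid}.
\end{proof}

\section{Concluding Remarks}\label{sec:end}

Under Assumptions (A)--(C), neither a time delay nor a countable state space
prevents the existence of an exact relaxed equilibrium. This holds for one
controller and for finitely many players with separated controls. The mean-field
equilibrium is more fragile, and it can fail to exist when the cost depends on a
single occupation time. Example \ref{six} relies on a tie in the Hamiltonian, so
it lies outside the Lipschitz hypothesis of \cite{MY}.

Several questions remain. Our proof uses Zorn's lemma, and it gives neither
uniqueness nor an algorithm. The equilibrium may use the whole past, and we do
not know when its memory can be limited to the length of the delay. Finally, all
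our controlled laws are dominated by one measure, so controlled volatility is not
covered.

\end{document}
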